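# Sharp Thresholds for Recovering Low-rank Influence-Receptivity Structure from Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many cascades must be observed before the low-rank structure of a diffusion network can be recovered from infection times. We work in the influence-receptivity model with $p$ nodes. All cascades share one topic mixture and all nodes have equal total rates, so neither topic labels nor degrees reveal the structure. The answer depends on $\lambda$, the largest real part of a non-leading eigenvalue of the normalized diffusion matrix. For $\lambda<1/2$ we give an explicit constant $\tau$ and a spectral algorithm whose output is correlated with the structure once there are $(1+\varepsilon)p/(\tau\log p)$ cascades. For a class of models that contains directed and undirected networks of every rank, we prove that no estimator succeeds with $(1-\varepsilon)p/(\tau\log p)$ cascades. For diagonalizable networks, the required number falls to order $p/\log^2p$ at $\lambda=1/2$, and to order $p^{2-2\lambda}$ for $\lambda>1/2$.

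## 1. Introduction

When a story, a product or a disease moves through a population, the record usually shows when each individual was reached and nothing about who reached them. Such a record is called a cascade. An analyst holding many cascades seldom needs every edge of the hidden network. For segmenting customers or choosing whom to target, it is enough to know which nodes are authoritative on a subject and which are receptive to it.

Yu, Gupta and Kolar (2020) formalized this goal. Building on Gomez-Rodriguez et al. (2011) and Du et al. (2013), they give each node an influence vector and a receptivity vector, so that the diffusion matrix has low rank. Their guarantee assumes that the Hessian of the unconstrained likelihood is nonsingular. With $p$ nodes, $K$ topics and exponential transmission, this requires at least $pK$ cascades. It fails at every sample size if $K\ge2$ and all cascades have the same topic mixture. That case amounts to one topic with a diffusion matrix of higher rank, a generalization they propose but do not analyze.

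In this paper we determine the number of cascades at which such a structure becomes recoverable. The simplest example has transmission rates
$$\alpha_{ji}=\frac1p\big(1+\theta\cdot\text{influence}_j\cdot\text{receptivity}_i\big),$$
where the two scores are standardized and have correlation $\rho\ge0$ across nodes. Under the conditions of Sections 5 and 6.1, the answer is as follows.

| Regime | Number of cascades | Precision |
|---|---|---|
| $\theta\rho<1/2$ | $\dfrac{p}{\tau\log p}$, with $\tau=\dfrac{\theta^2}{1-2\theta\rho}\Big[1-\rho^2+2\Big(\rho+\dfrac{\theta}{1-2\theta\rho}\Big)^2\Big]$ | exact constant |
| $\theta\rho=1/2$ | $p/\log^2p$ | exact order |
| $\theta\rho>1/2$ | $p^{2-2\theta\rho}$ | exact order |

In every regime the threshold is $o(p)$, so recovery begins before most nodes have started a single cascade. The upper bounds are attained in polynomial time, for any fixed rank, and use only the order of infections. The lower bounds apply to all estimators with access to all infection times.

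### 1.1 Related Work

Netrapalli and Sanghavi (2012), Abrahao et al. (2013) and Gomez-Rodriguez et al. (2016) bound the number of cascades needed to recover all edges. These bounds grow with the degree and are at least linear in $p$ for dense networks. Yu et al. (2019) estimate influence and receptivity from noisy adjacency matrices, which are not observed here. Peixoto (2019) and Prokhorenkova et al. (2022) give methods for finding communities from cascades, without recovery thresholds. Mossel and Sridhar (2024), Brandenberger et al. (2025) and Dreveton et al. (2026) find high-degree nodes or a dense subgraph from very few cascades. They use bursts in the infection rate caused by unequal degrees, which our model excludes.

Our threshold is a cascade counterpart of the Kesten–Stigum threshold for an observed graph (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015, 2018) and of the spiked covariance threshold (Baik et al., 2005). To our knowledge, no such threshold was known for cascades. The change in the fluctuations of a Pólya urn at eigenvalue $1/2$ is classical (Athreya and Karlin, 1968; Janson, 2004), and it is the source of our three regimes.

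The proofs borrow several ideas. Our matrix is modeled on the Bethe Hessian of Saade et al. (2014). Related matrices attain thresholds in Gaussian models (Bandeira et al., 2024; Du et al., 2026; Krzakala et al., 2026; Yang et al., 2026). We use the universality theorem of Brailovskaya and van Handel (2024), and our Fock space calculation adapts Lehner (1999). The lower bound is a conditioned second moment argument, as in Banks et al. (2016) and Perry et al. (2018). The steps specific to cascades are a linearization in operator norm and a change of measure that makes the second moment computable.

### 1.2 Organization of the Paper

Section 2 recalls the cascade model and Section 3 states our setting. Section 4 gives the algorithms and Section 5 the theorems. Section 6 works out special cases, and Section 7 concludes. The proofs are in the Appendix.

### 1.3 Notation

There are $p$ nodes, indexed by $i,j$, and $n$ cascades, indexed by $c$. The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $\operatorname{sp}$ for the spectrum, $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $\mathbf 1_S$ for the indicator vector of $S$. Limits are taken as $p\to\infty$, and "whp" means with probability tending to one. Constants $C$ may change from line to line and depend only on parameters that are held fixed.

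## 2. Background

***Cascade model.*** A network is a nonnegative matrix $A=(\alpha_{ji})$. A cascade starts at a uniformly random node. Transmission times are independent and exponential, with rate $\alpha_{ji}$ from $j$ to $i$. Equivalently, when the infected set is $S$, each node $i\notin S$ becomes infected at rate $\sum_{j\in S}\alpha_{ji}$. We observe the infection times in $n$ independent cascades. The $m$th node infected in cascade $c$ is $\pi^c_m$, and $S^c_m=\{\pi^c_1,\dots,\pi^c_m\}$.

***Influence-receptivity model.*** In Yu et al. (2020), cascade $c$ has diffusion matrix $B_1M^cB_2^\top$. Here $B_1,B_2\in\mathbb R_+^{p\times K}$ hold the influence and receptivity vectors, and the diagonal matrix $M^c$ holds the topic weights.

## 3. A Higher-rank Influence-Receptivity Model

We let all cascades share one matrix $A=B_1MB_2^\top$ whose row and column sums equal one. As with equal expected degrees in a block model, this is the case in which total rates say nothing about the structure.

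The matrix $A-\mathbf 1\mathbf 1^\top/p$ has rank at most $K-1$. Let the columns of $\Phi/\sqrt p\in\mathbb R^{p\times r}$ be an orthonormal basis for the sum of its row and column spaces, and let $\phi_i^\top$ be the rows of $\Phi$. Then, for some $D\in\mathbb R^{r\times r}$,
$$\alpha_{ji}=\frac1p\big(1+\phi_i^\top D\phi_j\big).\tag{1}$$
The matrix $D$ need not be symmetric. We fix $r$, $D\neq0$ and a constant $\kappa$, and let $p$ grow.

**Assumption 1.** *We have $\Phi^\top\mathbf 1=0$ and $\Phi^\top\Phi=pI$. For all $i,j$, we have $\|\phi_i\|\le\kappa$ and $1+\phi_i^\top D\phi_j\ge1/\kappa$.*

Put $\lambda=\max\{\operatorname{Re}\mu:\mu\in\operatorname{sp}(D)\}$. The Perron–Frobenius theorem gives $\lambda<1$.

An estimator is a matrix $\hat V$ with $p$ rows and $\|\hat V\|_F=1$. Its quality is the overlap
$$\operatorname{ov}(\hat V)=\|\Phi^\top\hat V\|_F^2/p\in[0,1].$$
This is the fraction of its squared norm that lies in the span of $\Phi$. A random guess has overlap $o(1)$.

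For lower bounds we use the *sign prior*. Here $2^r$ divides $p$, and $\Phi$ is uniform among the matrices in which each vector of $\{\pm1\}^r$ occurs as a row $p/2^r$ times. We call $D$ *admissible* if $\phi^\top D\phi'>-1$ for all $\phi,\phi'\in\{\pm1\}^r$. The prior then satisfies Assumption 1 for a suitable $\kappa$. Rotating $\Phi$ conjugates $D$ and leaves the overlap unchanged, so $D$ may be written in any orthonormal basis.

## 4. Estimation

### 4.1 Reparameterization

Early in a cascade, the expected feature vector of the next node is close to $D$ times the average feature vector of the infected nodes. The sequence $\phi_{\pi_1},\phi_{\pi_2},\dots$ therefore resembles the linear recursion
$$Y_1=\xi_1,\qquad Y_{m+1}=\xi_{m+1}+\frac Dm(Y_1+\dots+Y_m),\tag{2}$$
where the $\xi_m\in\mathbb R^r$ are independent and centered, with identity covariance.

The natural time scale of (2) is $\log m$, so we group infections into geometric windows. Given $\eta\in(0,1/2)$ and $h>0$, set
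$$m_k=\lceil p^\eta e^{kh}\rceil,\qquad \mathcal I_k=\{m_{k-1}+1,\dots,m_k\},\qquad L=\lfloor(1-2\eta)h^{-1}\log p\rfloor .$$
Let $N=nL$, and let $Z\in\mathbb R^{p\times N}$ have columns
$$Z_{c,k}=|\mathcal I_k|^{-1/2}\sum_{m\in\mathcal I_k}\big(e_{\pi^c_m}-\mathbf 1/p\big),\qquad c\le n,\quad 1\le k\le L.\tag{3}$$

Let $\Sigma\in\mathbb R^{Lr\times Lr}$ be the covariance matrix of $(|\mathcal I_k|^{-1/2}\sum_{m\in\mathcal I_k}Y_m)_{k\le L}$. It can be computed from $D$. Put $p'=p-r-1$. For a matrix $W$ made of $N\times N$ blocks of size $r\times r$, let $\mathcal E(W)$ be the sum of its diagonal blocks divided by $p'$. Define
$$\Delta=I_n\otimes(\Sigma-I),\qquad\Lambda=I-(I+\Delta)^{-1},\qquad U=I_r+\mathcal E(\Delta),$$
$$H(Z)=(Z\otimes I_r)\,\Lambda\,(Z\otimes I_r)^\top-I\otimes U.$$
The first term of $H(Z)$ is proportional to the quadratic part of a Gaussian log-likelihood ratio for $\Phi$. We regard $H(Z)$ as an operator on $p\times r$ matrices whose columns are orthogonal to $\mathbf 1$.

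### 4.2 Algorithms

**Algorithm 1** (for $\lambda<1/2$, with parameters $\gamma,\eta,h$).

1. Keep $\lfloor\gamma p/\log p\rfloor$ cascades and form $Z$.
2. Return a unit eigenvector $\hat V$ for the largest eigenvalue of $H(Z)$.

**Algorithm 2** (for $\lambda\ge1/2$).

1. If $\lambda=1/2$, keep $\min(n,\lfloor p/\log p\rfloor)$ cascades. Form $Z$ by (3), with $\eta=1/4$ and $h$ a large constant.
2. If $\lambda>1/2$, reduce $n$ to $\min(n,\lfloor p^{2-2\lambda}\log p\rfloor)$. Put $t=n/p^{2-2\lambda}$ and $m=\lfloor p/\sqrt t\rfloor$. Let $Z$ have columns $m^{-1/2}(\mathbf 1_{S^c_m}-m\mathbf 1/p)$.
3. Return a leading left singular vector $\hat V$ of $Z$.

## 5. Theoretical Results

Suppose first that $\lambda<1/2$. Define
$$P=\int_0^\infty e^{-s}e^{sD}e^{sD^\top}ds,\qquad R(s)=e^{-s/2}De^{sD}(I+PD^\top).$$
The matrix $P$ is the unique solution of $P-DP-PD^\top=I$. The matrix $R(s)$ is the rescaled correlation between the features of two nodes whose infection ranks have ratio $e^s$. For $Q\in\mathbb R^{r\times r}$ let
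$$\mathcal T(Q)=\int_0^\infty\big[R(s)QR(s)^\top+R(s)^\top QR(s)\big]ds,\qquad\tau(D)=\max\operatorname{sp}(\mathcal T).\tag{4}$$

The operator $\mathcal T$ is self-adjoint, commutes with transposition and preserves positive semidefinite Hermitian matrices. By the Perron–Frobenius theorem for cones, $\tau(D)$ has a positive semidefinite eigenvector. Taking its real part gives a real one, which we call $Q_*$.

Also $\tau(D)>0$. Indeed, $R(0)=0$ would make $D=-DPD^\top$ symmetric. Then $P=(I-2D)^{-1}$ and $D(I-D)=0$, which forces $D=0$.

**Theorem 1.** *Let $\lambda<1/2$ and*
$$\liminf\frac{n\log p}{p}>\frac1{\tau(D)}.$$
*There are constants $\gamma,\eta,h,\varepsilon>0$ such that Algorithm 1 has $\operatorname{ov}(\hat V)\ge\varepsilon$ whp, uniformly over all $\Phi$ satisfying Assumption 1.*

The converse uses the following condition, in which $\epsilon_0>0$ is an absolute constant.

**Assumption 2.** *The matrix $D$ is block diagonal, and each block has one of two forms:*

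*(a) $\theta vu^\top$, with $\theta>0$ and unit vectors satisfying $u^\top v\ge0$;*

*(b) any nonzero $d\times d$ matrix of norm at most $\epsilon_0/d$.*

A block of type (a) is a topic contrast whose influence and receptivity scores are nonnegatively correlated. Its strength need not be small. Type (b) allows an arbitrary pattern of weak interactions.

**Theorem 2.** *Let $\lambda<1/2$, let $D$ be admissible, and draw $\Phi$ from the sign prior. If Assumption 2 holds and*
$$\limsup\frac{n\log p}{p}<\frac1{\tau(D)},$$
*then $\mathbb E\operatorname{ov}(\hat V)\to0$ for every estimator, even one that knows $D$ and all infection times. Without Assumption 2, the same conclusion holds when $n=o(p/\log p)$.*

Under Assumption 2 the two theorems meet. The threshold is $p/(\tau(D)\log p)$, and unlimited computation does not lower it.

When $\lambda\ge1/2$, a cascade amplifies the random bias of its first infections, and fewer cascades are needed.

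**Theorem 3.** *Let $\lambda\ge1/2$ and let $D$ be diagonalizable over $\mathbb C$. Put*
$$n^*=\begin{cases}p/\log^2p,&\lambda=1/2,\\ p^{2-2\lambda},&\lambda>1/2.\end{cases}$$

*(a) If $n/n^*\to\infty$, then Algorithm 2 has $\operatorname{ov}(\hat V)\to1$ in probability, uniformly over all $\Phi$ satisfying Assumption 1.*

*(b) If $n/n^*\to0$, $D$ is admissible and $\Phi$ has the sign prior, then $\mathbb E\operatorname{ov}(\hat V)\to0$ for every estimator.*

## 6. Some Variants and Special Cases

### 6.1 Two Topics

If $K=2$, then $D=\theta vu^\top$ for unit vectors $u,v$. The influence and receptivity scores of node $i$ are $u^\top\phi_i$ and $v^\top\phi_i$, and their correlation is $\rho=u^\top v$. Suppose $\theta\rho<1/2$, and put $\delta=1-2\theta\rho$ and $\tilde u=u+\theta v/\delta$. Since $D^\top u=\theta\rho u$, we have $u^\top Pu=1/\delta$ and $R(s)=\theta e^{-\delta s/2}v\tilde u^\top$. Hence
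$$\tfrac12\langle Q,\mathcal TQ\rangle=\frac{\theta^2}\delta(v^\top Qv)(\tilde u^\top Q\tilde u),$$
$$\tau=\frac{\theta^2}{\delta}\big[\|\tilde u\|^2+(v^\top\tilde u)^2\big]=\frac{\theta^2}{\delta}\Big[1-\rho^2+2\Big(\rho+\frac\theta\delta\Big)^2\Big].\tag{5}$$

In the basis where $u=e_1$, the matrix $D$ is admissible when $\theta(|\rho|+\sqrt{1-\rho^2})<1$. For $\rho\ge0$ this gives the table of Section 1. For uncorrelated scores the threshold is $p/((\theta^2+2\theta^4)\log p)$, for every $\theta\in(0,1)$. Alignment has a large effect. At $\theta=0.4$, the threshold for $\rho=1$ is about 68 times smaller than for $\rho=0$.

### 6.2 Undirected Networks

If $B_1=B_2$, we may take $D$ diagonal with positive entries. Assumption 2 then holds at every rank, and $D$ is admissible when $\operatorname{tr}D<1$. For $\lambda<1/2$ the threshold is
$$\frac{(1-2\lambda)^3}{2\lambda^2(1-\lambda)^2}\cdot\frac p{\log p}.$$
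The case $r=1$ of the sign prior consists of two equal communities, with rate $(1+\lambda)/p$ within a community and $(1-\lambda)/p$ between them. Theorems 1–3 cover every $\lambda\in(0,1)$ in this model.

### 6.3 Unknown Speeds and Partial Cascades

Both algorithms read only the order of the first $o(p)$ infections. Their guarantees are therefore unchanged if each cascade runs at its own unknown speed, an extension raised by Yu et al. (2020). They are also unchanged if the later infections are not recorded.

## 7. Conclusion

One eigenvalue determines the order of the number of cascades needed to see low-rank structure in a balanced network. Below the critical value $1/2$, the operator (4) gives a constant that is attained for every $D$ and is optimal for admissible $D$ satisfying Assumption 2.

We have not proved that this constant is optimal for other $D$, and the question remains open. Theorem 1 guarantees a positive overlap but not the best one, and Algorithm 1 takes $D$ as an input. Unequal total rates, growing rank and non-exponential transmission are outside our analysis.

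## Appendix A. Technical proofs

### A.1 Tools

We use three results from the literature. Below, $d_H$ is the Hausdorff distance, and the constants $C$ in (F2) and (F3) are universal.

**(F1)** (Tropp, 2011, Corollary 1.3.) Let $Y$ be a sum of $d_1\times d_2$ martingale differences $\Xi_l$ with $\|\Xi_l\|\le b$. Call the larger of $\|\sum_l\mathbb E_{l-1}\Xi_l\Xi_l^\top\|$ and $\|\sum_l\mathbb E_{l-1}\Xi_l^\top\Xi_l\|$ its *variation*. The probability that $\|Y\|\ge t$ and the variation is at most $\sigma^2$ is at most $(d_1+d_2)\exp\{-t^2/(2\sigma^2+2bt/3)\}$.

For a self-adjoint $d\times d$ random matrix $Y$, let $\nu^2$ be the norm of the covariance matrix of its entries. Let $\sigma^2=\|\mathbb E(Y-\mathbb EY)^2\|$, and note that $\sigma^2\le d\nu^2$. In the next two statements, the parameter $\sigma_*$ of the originals is replaced by its upper bound $\nu$.

**(F2)** (Brailovskaya and van Handel, 2024; restated in Bandeira et al., 2024, Theorem 2.4.) Let $Y-\mathbb EY$ be a sum of independent centered self-adjoint matrices of norm at most $b$. Let $Y^{\rm g}$ be Gaussian with the same mean and covariance. With probability at least $1-de^{-t}$,
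$$d_H(\operatorname{sp}Y,\operatorname{sp}Y^{\rm g})\le C(\nu t^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt).$$

**(F3)** (Bandeira et al., 2024, Theorem 2.2.) Let $Y=A_0+\sum_iA_ig_i$ be self-adjoint, with independent standard Gaussians $g_i$. Let $Y^{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, with free standard semicircular elements $s_i$. With probability at least $1-e^{-t^2}$,
$$d_H(\operatorname{sp}Y,\operatorname{sp}Y^{\rm free})\le C(\nu\sigma)^{1/2}(\log d)^{3/4}+C\nu t.$$

We use the standard realization $s_i=\ell_i+\ell_i^*$ on the full Fock space. This space is an orthogonal sum of levels, and level zero is spanned by a unit vector $\Omega$. Each $\ell_i$ raises the level by one, and $\ell_i^*\ell_j=\delta_{ij}$.

### A.2 Basic estimates

Consider one cascade, and let $\mathbb E_m$ denote expectation given its first $m$ infections. Put
$$X_m=\sum_{i\in S_m}\phi_i,\qquad x_m=X_m/m,\qquad f_m(i)=\phi_i^\top Dx_m .$$
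Write $\operatorname{avg}_m$ for the average over $i\notin S_m$, and $\bar f_m=\operatorname{avg}_mf_m$.

By (1), node $i\notin S_m$ is infected at rate $\frac mp(1+f_m(i))$, where $1/\kappa\le1+f_m(i)\le C$. The next node therefore has law
$$q_m(i)=\frac{(1+f_m(i))\,1\{i\notin S_m\}}{(p-m)(1+\bar f_m)}.\tag{6}$$
We set $q_0=\mathbf 1/p$, $S_0=\emptyset$ and $x_0=0$. Assumption 1 gives
$$\operatorname{avg}_m\phi_i=-\frac{X_m}{p-m},\qquad\operatorname{avg}_m\phi_i\phi_i^\top=I+O(m/p).\tag{7}$$
Consequently, for $m\le p/2$,
$$\mathbb E_m\phi_{\pi_{m+1}}=Dx_m+O\Big(\frac mp\|x_m\|\Big),\qquad\Big|q_m(i)-\frac1p\Big|\le\frac Cp\Big(\|x_m\|+\frac mp+1\{i\in S_m\}\Big).\tag{8}$$

Let $\omega_m$ equal $m$, $m\log(2m)$ or $m^{2\lambda}$ according as $\lambda<1/2$, $\lambda=1/2$ or $\lambda>1/2$. If $\lambda<1/2$, fix $\lambda'\in(\max\{\lambda,1/4\},1/2)$. If $\lambda\ge1/2$, we assume throughout that $D$ is diagonalizable and put $\lambda'=\lambda$.

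**Lemma 4.** *For each integer $k\ge1$ and all $m\le p$, we have $\mathbb E\|X_m\|^{2k}\le C_k\omega_m^k$. If $\lambda\ge1/2$, then also $\mathbb E\|X_m\|^2\ge\omega_m/C$ for $m\le p/C$.*

*Proof.* There is an inner product with $\langle x,Dx\rangle_\circ\le\lambda'\|x\|_\circ^2$ for all $x$. It comes from Lyapunov's theorem if $\lambda'>\lambda$, and from the real canonical form otherwise. For every $m<p$,
$$\langle X_m,\mathbb E_m\phi_{\pi_{m+1}}\rangle_\circ\le(\lambda'/m+C/p)\|X_m\|_\circ^2 .$$
For $m\le p/2$ this follows from (8). For $m>p/2$ it follows from $\mathbb E_m\phi_{\pi_{m+1}}=-X_m/(p-m)+O(\|x_m\|)$. The increments are bounded, so Taylor's formula gives
$$\mathbb E\|X_{m+1}\|_\circ^{2k}\le\Big(1+\frac{2k\lambda'}m+\frac{C_k}p\Big)\mathbb E\|X_m\|_\circ^{2k}+C_k\big(1+\mathbb E\|X_m\|_\circ^{2k-2}\big).$$
By induction on $k$, we get $\mathbb E\|X_m\|^{2k}\le C_k\sum_{l\le m}(m/l)^{2k\lambda'}\omega_l^{k-1}\le C_k\omega_m^k$.

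For the lower bound, take a unit vector $w\in\mathbb C^r$ with $w^*D=\mu w^*$ and $\operatorname{Re}\mu=\lambda$. Put $y_m=\mathbb E|w^*X_m|^2$, so that $y_1=1$. For $m\le p/C$, (6)–(8) give
$$y_{m+1}\ge(1+2\lambda/m)y_m+1/C-C\omega_m/p.$$
Iterating yields $y_m\ge C^{-1}\sum_{l\le m}(m/l)^{2\lambda}-Cm\omega_m/p$. The sum has order $\omega_m$. ∎

Let the columns of $\Phi_\perp\in\mathbb R^{p\times p'}$ be an orthonormal basis for the orthogonal complement of $\mathbf 1$ and the columns of $\Phi$. We identify $Z$ with its two row blocks $Z_\parallel=\Phi^\top Z/\sqrt p$ and $Z_\perp=\Phi_\perp^\top Z$. Define the $p\times n$ matrices
$$\mathsf S_m=\sum_c\mathbf 1_{S^c_m}e_c^\top,\qquad\mathsf M_m=\sum_c\sum_{l\le m}\frac{p-m}{p-l}\big(e_{\pi_l^c}-q^c_{l-1}\big)e_c^\top .$$
When the cascades are revealed one after another, step by step, $\mathsf M_m$ is a sum of martingale differences.

**Lemma 5.** *For $m\le p/2$, we have $\mathbb E\|\Phi_\perp^\top(\mathsf S_m-\mathsf M_m)\|_F\le C\sqrt{nm\omega_m}/p$.*

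*Proof.* Since $\Phi_\perp^\top(\mathbf 1+f_l)=0$, formula (6) gives
$$\Phi_\perp^\top q_l=-\frac{\Phi_\perp^\top\mathbf 1_{S_l}}{p-l}+\varrho_l,\qquad\|\varrho_l\|\le C\sqrt l\,\|x_l\|/p.$$
Hence
$$\frac{\Phi_\perp^\top\mathbf 1_{S_{l+1}}}{p-l-1}-\frac{\Phi_\perp^\top\mathbf 1_{S_l}}{p-l}=\frac{\Phi_\perp^\top(e_{\pi_{l+1}}-q_l)+\varrho_l}{p-l-1}.$$
Sum over $l<m$ and multiply by $p-m$. By Lemma 4, the remainders have expected Frobenius norm at most $Cp^{-1}\sum_{1\le l<m}\sqrt{n\omega_l/l}$. The claim follows because $\omega_l/l$ is nondecreasing. ∎

At each step, conditionally on the whole past, couple $\pi^c_l$ maximally with a uniform node $\tilde\pi^c_l$. The $\tilde\pi^c_l$ are then independent and uniform. Let $Y^c$ solve (2) with $\xi_l=\phi_{\tilde\pi^c_l}$. Define $\tilde Z_\parallel$ and $\tilde Z_\perp$ to have columns
$$(p|\mathcal I_k|)^{-1/2}\sum_{l\in\mathcal I_k}Y^c_l\qquad\text{and}\qquad|\mathcal I_k|^{-1/2}\sum_{l\in\mathcal I_k}\Phi_\perp^\top e_{\tilde\pi^c_l},$$
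respectively.

**Lemma 6.** *If $\lambda\le1/2$ and $n=O(p/\log p)$, then $\|Z_\perp-\tilde Z_\perp\|=o_P(1)$, and $\|Z_\perp\|\le C$ whp.*

*Proof.* Whp the following hold for all $m\in\{m_0,\dots,m_L\}$:
$$\max_c\sum_{l<m}\|x^c_l\|\le m^{3/4},\qquad\max_i\#\{c:i\in S_m^c\}\le Cm .$$
For the first bound, Lemma 4 shows that the sum has $L^{2k}$ norm $O(\sqrt{m\log p})$ for every $k$, and $m\ge p^\eta$. The second is Chernoff's inequality, since $\mathbb P(i\in S_m)\le Cm/p$ and $n\le p$.

Put $\tilde{\mathsf M}_m=\sum_c\sum_{l\le m}(e_{\tilde\pi^c_l}-\mathbf 1/p)e_c^\top$. Under a maximal coupling,
$$\mathbb E_{l-1}(e_{\pi_l}-e_{\tilde\pi_l})(e_{\pi_l}-e_{\tilde\pi_l})^\top\preceq2\operatorname{diag}|q_{l-1}-\mathbf 1/p| .$$
The weights in $\mathsf M_m$ lie in $[1-m/p,1]$. By (8), each increment of $\mathsf M_m-\tilde{\mathsf M}_m$ is therefore a bounded column with conditional covariance at most
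$$\frac Cp\Big[\Big(\|x^c_{l-1}\|+\frac mp\Big)I+\operatorname{diag}\mathbf 1_{S^c_{l-1}}\Big].$$
On the event above, the variation is at most $C(m^{3/4}+m^2/p)\le Cmp^{-\eta/4}$. By (F1), whp $\|\mathsf M_m-\tilde{\mathsf M}_m\|\le\sqrt m\,p^{-\eta/8}\log p$ for all these $m$. The bound in Lemma 5 is $O(\sqrt m\,p^{-\eta/2})$.

The columns of $Z_\perp$ for window $k$ form the matrix $|\mathcal I_k|^{-1/2}\Phi_\perp^\top(\mathsf S_{m_k}-\mathsf S_{m_{k-1}})$. Since $|\mathcal I_k|\asymp m_k$ and $L=O(\log p)$, summing over $k$ proves the first claim.

The matrix $\tilde Z_\perp$ is a sum of independent centered matrices of norm $O(p^{-\eta/2})$. Its Gaussian counterpart has independent $N(0,1/p)$ entries and $O(p)$ rows and columns, so it has bounded norm whp. Applying (F2) to the self-adjoint dilation proves the second claim. ∎

### A.3 Proof of Theorem 1

Here $\lambda<1/2$ and $n=\lfloor\gamma p/\log p\rfloor$. We omit tensor products with identity matrices. In particular, an $r\times r$ matrix acts on the factor $\mathbb R^r$ of any tensor product.

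**Lemma 7.** *(a) The linear map $\xi\mapsto Y$ in (2) and its inverse are bounded in $\ell_2$. Hence $I/C\preceq\Sigma\preceq CI$.*

*(b) For $h\le1$ and every $Q$, we have $\limsup\|\mathcal E(\Delta Q\Delta)-\gamma\mathcal T(Q)\|\le C\gamma(\eta+h)\|Q\|$, where $C$ depends only on $D$.*

*(c) $\|Z_\parallel-\tilde Z_\parallel\|_F=o_P(1)$.*

*Proof.* Put $T_m=Y_1+\dots+Y_m$. Then $T_m=\sum_{l\le m}\Psi_{ml}\xi_l$, where
$$\Psi_{ml}=\prod_{j=l}^{m-1}(I+D/j)=(m/l)^D\big(I+O(1/l)\big),\qquad\|\Psi_{ml}\|\le C(m/l)^{\lambda'}.$$

(a) The kernel $m^{-1}(m/l)^{\lambda'}1\{l\le m\}$ is bounded on $\ell_2$ by Schur's test with weights $l^{-1/2}$, because $\lambda'<1/2$. This bounds $\xi\mapsto Y$. The same kernel dominates the averaging operator in (2), which bounds the inverse.

(b) A Riemann sum gives $m^{-1}\mathbb ET_mT_m^\top\to P$, and so $\mathbb ET_lY_l^\top\to I+PD^\top$. Let $\chi=1/2-\lambda'$. For $m>l\to\infty$ and $s=\log(m/l)$,
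$$\mathbb EY_mY_l^\top=\frac D{m-1}\Psi_{m-1,l}\,\mathbb ET_lY_l^\top=\frac{R(s)+o(1)e^{-\chi s}}{\sqrt{ml}},$$
uniformly in $m$. Also $\mathbb EY_lY_l^\top=I+O(1/l)$.

Both $R$ and its derivative are $O(e^{-\chi s})$. Moreover, $|\mathcal I_k|^{-1/2}\sum_{l\in\mathcal I_k}l^{-1/2}=\sqrt h\,(1+O(h))$ for large $p$. Thus, for large $p$, we have $\Sigma_{kk}-I=O(h)$ and
$$\Sigma_{kj}=hR(h(k-j))+O\big(h^2e^{-\chi h(k-j)}\big),\qquad k>j .$$
Now
$$\mathcal E(\Delta Q\Delta)=\frac n{p'}\sum_{k,j}(\Sigma-I)_{kj}\,Q\,(\Sigma-I)_{kj}^\top,\qquad \frac{nL}{p'}\to\frac{\gamma(1-2\eta)}h.$$
Comparing the sum over $k-j$ with the integral (4) proves (b).

(c) The difference $d_m=X_m-T_m$ satisfies $d_1=0$ and
$$d_{m+1}=(I+D/m)d_m+\big(\phi_{\pi_{m+1}}-\phi_{\tilde\pi_{m+1}}-Dx_m\big).$$
By (8), the last term has conditional mean $O(m\|x_m\|/p)$ and conditional variance $O(\|x_m\|+m/p)$. With Lemma 4,
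$$\|d_m\|_{L^2}\le C\sum_{l\le m}\Big(\frac ml\Big)^{\lambda'}\frac{\sqrt l}p+C\Big[\sum_{l\le m}\Big(\frac ml\Big)^{2\lambda'}\Big(\frac1{\sqrt l}+\frac lp\Big)\Big]^{1/2}\le C\Big(m^{\lambda'}+\frac m{\sqrt p}\Big).$$
This is $o(\sqrt m)$ uniformly for $m_0\le m\le m_L$. Hence $\mathbb E\|Z_\parallel-\tilde Z_\parallel\|_F^2=o(N/p)=o(1)$. ∎

***Choice of parameters.*** Choose $\gamma$ strictly between $1/\tau$ and $\liminf n\log p/p$, with $1/\gamma\notin\operatorname{sp}\mathcal T$. Let $\Theta$ solve $\gamma\mathcal T(\Theta)-\Theta=I$. Then $\Theta$ is symmetric, and
$$\langle Q_*,\Theta\rangle=\operatorname{tr}Q_*/(\gamma\tau-1)>0.\tag{9}$$
By Lemma 7(b), we can fix $\eta$ and $h$ so small that, for large $p$,
$$\mathcal E(\Delta\Theta\Delta)-\Theta\succeq I/2.\tag{10}$$
From now on $N=O(p)$, the map $\mathcal E$ is bounded, and $-CI\preceq\Lambda\preceq(1-1/C)I$.

***Step 1: passage to a free model.*** The matrix $\tilde Z$ is linear in the independent vectors $(\phi_{\tilde\pi}/\sqrt p,\Phi_\perp^\top e_{\tilde\pi})$, which are centered with covariance $I/p$. By Lemma 7(a), each contributes a summand of norm $O(p^{-\eta/2})$.

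In the Gaussian counterpart $Z^{\rm g}$, the block $Z^{\rm g}_\perp$ has independent $N(0,1/p)$ entries. It is independent of $Z^{\rm g}_\parallel$, whose stacked columns form a vector $\zeta\sim N(0,(I+\Delta)/p)$. We replace $p$ by $p'$ in these variances, which rescales $Z^{\rm g}$ by a negligible factor $1+O(1/p)$.

Let $Z^{\rm free}$ keep the block $Z^{\rm g}_\parallel$ and replace the entries of $Z^{\rm g}_\perp$ by $(\ell_{ik}+\ell^*_{ik})/\sqrt{p'}$. Then $(Z_\perp^{\rm free})^*=\mathcal C+\mathcal A$, where
$$\mathcal C=\frac1{\sqrt{p'}}\sum_{i\le p',\,k\le N}e_ke_i^\top\otimes\ell_{ik},\qquad\mathcal A=\frac1{\sqrt{p'}}\sum_{i\le p',\,k\le N}e_ke_i^\top\otimes\ell_{ik}^* .$$
Both operators commute with $r\times r$ matrices. The Fock relations give, for every $W\in\mathbb R^{Nr\times Nr}$,
$$\mathcal C^*W\mathcal C=\mathcal E(W),\qquad\mathcal A\mathcal A^*=I.\tag{11}$$
Whp $Z^{\rm g}$ has bounded norm. So does $Z^{\rm free}$ by (11), and so does $\tilde Z$ by (F2) applied to its dilation.

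For real $t$, consider the affine function of $Z$
$$\mathcal P_t(Z)=\begin{pmatrix}t+U&Z|\Lambda|^{1/2}\\ |\Lambda|^{1/2}Z^*&\operatorname{sgn}\Lambda\end{pmatrix},\qquad\operatorname{sgn}0:=1 .$$
Its Schur complement is $t-H(Z)$. When $\|Z\|\le C$, the triangular factors in the Schur factorization and their inverses are bounded. Therefore
$$\operatorname{dist}(0,\operatorname{sp}\mathcal P_t(Z))\asymp\min\{1,\operatorname{dist}(t,\operatorname{sp}H(Z))\}.$$

For $\mathcal P_t(\tilde Z)$ we have $\nu=O(p^{-1/2})$, $\sigma=O(1)$ and $b=O(p^{-\eta/2})$. Apply (F2), and then (F3) conditionally on $\zeta$. Take a union bound over $t\in p^{-1}\mathbb Z\cap[-C,C]$. Together with Lemmas 6 and 7(c), this yields
$$d_H\big(\operatorname{sp}H(Z),\operatorname{sp}H(Z^{\rm free})\big)=o_P(1).\tag{12}$$
The same argument gives (12) for $H(Z_\perp)$ and $H(Z_\perp^{\rm free})$.

***Step 2: the noise has negative spectrum.*** For an $r\times r$ matrix $G\succ0$ with $G^{-1}\succ\Lambda$, put $\Delta_G=\Lambda(I-G\Lambda)^{-1}$. Put also $\Delta_0=\Lambda$. Completing the square gives
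$$\langle y,\Delta_Gy\rangle=\max_z\big\{\langle y+z,\Lambda(y+z)\rangle-\langle z,G^{-1}z\rangle\big\},\tag{13}$$
with maximizer $z=(G^{-1}-\Lambda)^{-1}\Lambda y$. In particular, $\Delta_G$ increases with $G$. Direct calculation gives $\Delta_I=\Delta$ and
$$\Delta-\Delta_G=\Delta_G(I-G)\Delta.\tag{14}$$

For any vector $V$, use (13) with $y=\mathcal CV$ and $z=\mathcal AV$, and then use (11). This shows
$$H(Z^{\rm free}_\perp)\preceq G^{-1}+\mathcal E(\Delta_G)-U .$$
Take $G_*=I-\epsilon\Theta$ for a small constant $\epsilon>0$. By (14) and (10),
$$G_*^{-1}+\mathcal E(\Delta_{G_*})-U=\epsilon\big(\Theta-\mathcal E(\Delta\Theta\Delta)\big)+O(\epsilon^2)\preceq-\epsilon I/4.\tag{15}$$
By (12), whp $H(Z_\perp)\preceq-\epsilon I/5$.

***Step 3: the full spectrum reaches zero.*** Put $G_0=0$ and $G_{j+1}=(U-\mathcal E(\Delta_{G_j}))^{-1}$. Monotonicity and (15) show by induction that this is well defined and that $G_j\preceq G_{j+1}\preceq G_*$. The limit $G$ satisfies
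$$G^{-1}=U-\mathcal E(\Delta_G).\tag{16}$$
Let $\Gamma=I-G$. Since $\Gamma\succeq\epsilon\Theta$, inequality (9) gives $\|\Gamma\|_F\ge1/C$.

Fix an integer $J$. Start from $y_0=(\Gamma\zeta)\otimes\Omega$, and for $j<J$ define
$$z_j=(G_{J-j}^{-1}-\Lambda)^{-1}\Lambda y_j,\qquad y_{j+1}=\mathcal C\mathcal A^*z_j .$$
Put $z_J=0$. Both $y_j$ and $z_j$ lie in level $2j$. Take the test vector $V$ with blocks $V_\parallel=\Gamma\otimes\Omega$ and $V_\perp=\sum_j\mathcal A^*z_j$. By (11), $(Z^{\rm free})^*V=\sum_j(y_j+z_j)$. Distinct levels are orthogonal, so
$$\langle V,H(Z^{\rm free})V\rangle=\sum_{j=0}^J\big[\langle y_j+z_j,\Lambda(y_j+z_j)\rangle-\langle z_j,Uz_j\rangle\big]-\operatorname{tr}(\Gamma U\Gamma).$$

We claim that the terms with index at least $j$ sum to $\langle y_j,\Delta_{G_{J-j}}y_j\rangle$. This is clear for $j=J$. Suppose it holds for $j+1$. By (11), those terms sum to $\langle z_j,\mathcal E(\Delta_{G_{J-j-1}})z_j\rangle$. Adding $-\langle z_j,Uz_j\rangle$ gives $-\langle z_j,G_{J-j}^{-1}z_j\rangle$. The claim for $j$ now follows from (13).

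As $J\to\infty$ with $p$ fixed, the quadratic form therefore tends to
$$\langle\Gamma\zeta,\Delta_G\Gamma\zeta\rangle-\operatorname{tr}(\Gamma U\Gamma).$$
This has variance $O(1/p)$, because $\Lambda\preceq\Delta_G\preceq\Delta_{G_*}$. Its mean is
$$\operatorname{tr}\big[\Gamma(\mathcal E(\Delta_G)-U)\Gamma\big]+\operatorname{tr}\big[\Gamma\,\mathcal E(\Delta_G\Gamma\Delta)\big].$$
By (14) and (16), $\mathcal E(\Delta_G\Gamma\Delta)=G^{-1}-I=G^{-1}\Gamma$. So the mean is zero. Since $\|V\|\ge\|\Gamma\|_F\ge1/C$, we conclude from (12) that $\max\operatorname{sp}H(Z)\ge-o_P(1)$.

***Step 4: conclusion.*** We have $\|\hat V_\parallel\|_F^2=\operatorname{ov}(\hat V)$, and $\|H(Z)\|\le C$ whp. Steps 2 and 3 give
$$-o_P(1)\le\langle\hat V,H(Z)\hat V\rangle\le-\frac\epsilon5\big(1-\operatorname{ov}(\hat V)\big)+C\sqrt{\operatorname{ov}(\hat V)} .$$
Hence the overlap is bounded away from zero whp. All bounds depended on $\Phi$ only through $\kappa$. ∎

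### A.4 Proof of Theorem 2

We prove the first assertion here and the second in A.5. Extra cascades can be ignored, so assume $n\log p/p\to\gamma\in(0,1/\tau)$.

Let $\mathbb P_0$ be the law of the data when all rates equal $1/p$. Let $\mathcal L_\Phi$ be the likelihood ratio of (1) with respect to $\mathbb P_0$. Step $m$ of a cascade contributes
$$\log(1+f_m(\pi_{m+1}))-\frac{\bar f_m}{1+\bar f_m}\,\mathsf e_m$$
to $\log\mathcal L_\Phi$. Here $\mathsf e_m$ is the waiting time multiplied by its rate, so it is standard exponential under (1). This contribution has conditional second moment $O(\|x_m\|^2)$. By (7), its conditional mean is
$$\frac{\operatorname{avg}_m[(1+f_m)\log(1+f_m)-f_m]}{1+\bar f_m}=\frac12\|Dx_m\|^2+O\Big(\|x_m\|^3+\frac mp\|x_m\|^2\Big).\tag{17}$$
This calculation holds for every $\lambda$.

Put $\bar m=\lfloor p/2\rfloor$. Write $\sum'$ for a sum over all cascades and all $1\le m<\bar m$. Define
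$$\operatorname{Err}_\Phi=n+{\sum}'\Big(\|x_m\|^3+\frac mp\|x_m\|^2+\frac{\|x_m\|}m\Big)+p\sum_c\|x^c_{\bar m}\|^2 .$$

Let $\Phi'$ be a second feature matrix, and evaluate primed quantities along the same infection orders. Each summand on the left below equals $(X_{m+1}X_{m+1}'^\top-X_mX_m'^\top)/m$. Summation by parts therefore gives the deterministic identity
$${\sum}'\Big(\phi_{\pi_{m+1}}x_m'^\top+x_m\phi'^\top_{\pi_{m+1}}+\frac{\phi_{\pi_{m+1}}\phi'^\top_{\pi_{m+1}}}m\Big)={\sum}'x_mx_m'^\top+O(\operatorname{Err}_\Phi+\operatorname{Err}_{\Phi'}).\tag{18}$$

**Lemma 8.** *Under (1), in probability and uniformly in $\Phi$,*
$$\frac{\operatorname{Err}_\Phi}p\to0,\qquad\frac{\sum'x_mx_m^\top}{n\log p}\to P,\qquad\frac{\sum'\phi_{\pi_{m+1}}x_m^\top}{n\log p}\to DP,\qquad\frac{\log\mathcal L_\Phi}{n\log p}\to\frac12\langle D^\top D,P\rangle .$$

*Proof.* Lemma 4 gives $\mathbb E\operatorname{Err}_\Phi=O(n)=o(p)$. Call the second and third quantities $\hat P$ and $\hat N$. By (8), $n\log p\,(\hat N-D\hat P)$ is $O(\operatorname{Err}_\Phi)$ plus a martingale of variance $O(n\log p)$. Hence $\hat N=D\hat P+o_P(1)$.

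In the same way, (8) gives $\sum'\phi_{\pi_{m+1}}\phi_{\pi_{m+1}}^\top/m=(n\log p)I+O_P(n)$. Now (18) with $\Phi'=\Phi$ reads
$$\hat P-D\hat P-\hat PD^\top=I+o_P(1).$$
The linear map on the left is invertible, so $\hat P\to P$. The last limit follows from (17) and the same martingale bound, since steps $m\ge\bar m$ contribute $O_P(n)$. ∎

Call the data *typical for $\Phi$* if these four quantities are within $\varepsilon_p$ of their limits. Here $\varepsilon_p\to0$ is deterministic and decreases slowly enough that the data are typical whp.

***Step 1: two posterior samples.*** Fix a $d\times d$ block $D_1$ of $D$, and write $D=D_1\oplus D_0$ and $\Phi=[\Phi_1,\Phi_0]$. Then $P=P_1\oplus P_0$. Also $\tau(D_1)\le\tau(D)$, because $\mathcal T$ preserves the matrices supported on this block.

Reveal $\Phi_0$. Draw $\Phi_1'$ from the posterior law of $\Phi_1$ given $\Phi_0$ and the data, and put $Q=\Phi_1^\top\Phi_1'/p$. Note that $\|Q\|\le1$. Conditioning and the Cauchy–Schwarz inequality give
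$$\frac1p\mathbb E\|\Phi_1^\top\hat V\|_F^2\le\frac1p\Big(\mathbb E\big\|\mathbb E[\Phi_1\Phi_1^\top\mid\Phi_0,\text{data}]\big\|_F^2\Big)^{1/2}=\big(\mathbb E\|Q\|_F^2\big)^{1/2}.\tag{19}$$
It therefore suffices to prove, for each block, that $Q\to0$ in probability.

If $\Phi_1$ and $\Phi'_1$ were instead independent draws from the prior given $\Phi_0$, we would have
$$\mathbb P(Q=Q_0)\le p^Ce^{-p\mathcal R(Q_0)},\qquad\mathcal R(Q)=\frac{\|Q\|_F^2}2+\frac{\|Q\|_F^4}{12d}.\tag{20}$$
Indeed, $\Phi_1'$ is then a matrix of independent signs conditioned on an event of probability at least $p^{-C}$. Without that conditioning, the columns of $Q$ are independent given $\Phi_1$. Concavity of $y\mapsto\log\cosh\sqrt y$ gives $\mathbb E[e^{p\,t^\top Qe_j}\mid\Phi_1]\le(\cosh\|t\|)^p$. Then (20) follows from Chernoff's bound, the inequality $\sup_t(ty-\log\cosh t)\ge y^2/2+y^4/12$, and $\sum_j\|Qe_j\|^4\ge\|Q\|_F^4/d$. Note also that $Q$ takes at most $p^C$ values.

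***Step 2: a change of measure.*** In the rest of this subsection, $D,P,\mathcal T,\tau,\phi,x$ refer to block 1. Quantities for the other coordinates carry an index 0. For fixed $d\times d$ matrices $E$ and $W$, put
$$F=\begin{pmatrix}D+E&W\\W^\top&D+E\end{pmatrix},\qquad\Xi=F^\top\begin{pmatrix}I&Q\\Q^\top&I\end{pmatrix}F,$$
$$\mathcal J(Q;E,W)=\langle W,Q\rangle+\Big\langle\frac{\Xi_{11}+\Xi_{22}}2-D^\top(D+2E),P\Big\rangle+\big\|P^{1/2}(\Xi_{12}-W)P^{1/2}\big\|_* .$$

**Lemma 9.** *If $\gamma\mathcal J(Q_0;E,W)<\mathcal R(Q_0)$ for some $E,W$, then $Q_0$ has a neighborhood $\mathcal N$ with $\mathbb P(Q\in\mathcal N)\to0$.*

*Proof.* Write $\psi_i=(\phi_i,\phi_i')$ and $\bar\psi_m=(x_m,x_m')$, and define
$$g^0_m(i)=\phi_i^{0\top}D_0x^0_m,\qquad g_m(i)=g^0_m(i)+\psi_i^\top F\bar\psi_m+\phi_i^\top W\phi_i'/m .$$
Set
$$\tilde{\mathcal L}=\exp{\sum}'\big[g_m(\pi_{m+1})-\log\operatorname{avg}_me^{g_m}\big],$$
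and define $\tilde{\mathcal L}^0$ in the same way from $g^0$. Under $\mathbb P_0$ the next node is uniform outside $S_m$, so both have mean one.

Suppose the data are typical for both $[\Phi_1,\Phi_0]$ and $[\Phi_1',\Phi_0]$. Denote the two likelihood ratios by $\mathcal L$ and $\mathcal L'$. Expand $\log\operatorname{avg}_me^{g_m}$ to second order, using the argument of (7) and the orthogonality of $\Phi_0$ to $\Phi_1$ and $\Phi'_1$. The errors are bounded by a constant times the two $\operatorname{Err}$ terms, and we obtain
$${\sum}'\log\operatorname{avg}_me^{g_m}=\frac12{\sum}'\big(\|D_0x_m^0\|^2+\bar\psi_m^\top\Xi\bar\psi_m\big)+\langle W,Q\rangle\,n\log p+o(p).$$

Put $k_0=\frac12\langle D_0^\top D_0,P_0\rangle$ and $\hat Y=\sum'x_mx_m'^\top/(n\log p)$. By (18), the terms of $\sum'g_m(\pi_{m+1})$ that contain $W$ sum to $\langle W,\hat Y\rangle\,n\log p+o(p)$. Typicality now gives
$$\frac{\log\tilde{\mathcal L}}{n\log p}=k_0+2\langle D+E,DP\rangle-\frac12\langle\Xi_{11}+\Xi_{22},P\rangle-\langle W,Q\rangle-\langle\Xi_{12}-W,\hat Y\rangle+o(1),$$
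$$\frac{\log\tilde{\mathcal L}^0}{n\log p}=k_0+o(1),\qquad\frac{\log\mathcal L\mathcal L'}{n\log p}=2k_0+\langle D^\top D,P\rangle+o(1).$$
The matrix $\hat Y$ is the off-diagonal block of a positive semidefinite matrix whose diagonal blocks are $P+o(1)$. Hence $\|P^{-1/2}\hat YP^{-1/2}\|\le1+o(1)$. Duality of the spectral and nuclear norms yields
$$\mathcal L\mathcal L'\le\tilde{\mathcal L}\,\tilde{\mathcal L}^0\exp\{\gamma p\,\mathcal J(Q;E,W)+o(p)\}.\tag{21}$$

Let $\bar{\mathcal L}$ be the prior mean of $\mathcal L$ given $\Phi_0$. Conditionally on $\Phi_0$, the triple $(\Phi_1,\Phi_1',\text{data})$ has density $\mathcal L\mathcal L'/\bar{\mathcal L}$ with respect to $\text{prior}\otimes\text{prior}\otimes\mathbb P_0$.

Both typicality conditions hold whp, because $\Phi_1$ and $\Phi'_1$ are exchangeable. Moreover,
$$\mathbb P(\bar{\mathcal L}<\tilde{\mathcal L}^0/p\mid\Phi_0)=\mathbb E_0\big[\bar{\mathcal L}\,1\{\bar{\mathcal L}<\tilde{\mathcal L}^0/p\}\big]\le1/p .$$
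Outside these exceptional events, (21) bounds the density by $\tilde{\mathcal L}e^{\gamma p\mathcal J+o(p)}$. Integrate over the data first, and then use (20):
$$\mathbb P(Q\in\mathcal N)\le o(1)+\exp\Big\{p\sup_{\mathcal N}(\gamma\mathcal J-\mathcal R)+o(p)\Big\}.$$
Continuity in $Q$ finishes the proof. ∎

Let $Q_\infty$ be any subsequential limit in law of $Q$. Since $\gamma\tau<1$, Lemma 9 excludes from its support every nonzero $Q$ for which some $E,W$ give $\mathcal J\le\tau\mathcal R(Q)$. We now show that $Q_\infty=0$.

***Step 3: blocks of type (a).*** Use the notation of Section 6.1, and put
$$a=u^\top Qu,\quad b=v^\top Qv,\quad\beta=\theta(u^\top Qv+v^\top Qu),\quad\varphi(w)=\beta w+(1-a^2)w^2 .$$
Take $W=wuu^\top$ and $E=-aW$. Multiplying out gives
$$\tfrac12(\Xi_{11}+\Xi_{22})-D^\top(D+2E)=\varphi(w)uu^\top,\qquad\Xi_{12}-W=\big(\theta^2b-\delta w-a\varphi(w)\big)uu^\top .$$
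Since $u^\top Pu=1/\delta$,
$$\mathcal J=aw+\frac{\varphi(w)+|\theta^2b-\delta w-a\varphi(w)|}\delta .$$

Suppose $ab\ge0$. The expression is unchanged by $(Q,w)\mapsto(-Q,-w)$, so assume $0\le a\le1$ and $b\ge0$. Put $w_0=\theta^2b/\delta$.

If $\varphi(w_0)\le0$, take $w=w_0$. We have $a+b\le\|uu^\top+vv^\top\|_F\|Q\|_F$, so $ab\le\frac12(1+\rho^2)\|Q\|_F^2$. By (5) and $\rho\ge0$,
$$\mathcal J\le\frac{\theta^2ab}\delta\le\frac\tau2\|Q\|_F^2 .$$

If $\varphi(w_0)>0$, the function $\theta^2b-\delta w-a\varphi(w)$ is nonnegative at $0$ and nonpositive at $w_0$. Take a root $w\in[0,w_0]$. Convexity and $\varphi(0)=0$ give $\varphi(w)\le\varphi(w_0)$. By (5),
$$\mathcal J\le w_0\Big(a+\frac{\beta+w_0}\delta\Big)=\frac12\langle Q,\mathcal TQ\rangle\le\frac\tau2\|Q\|_F^2 .$$

Thus, almost surely, $Q_\infty$ is zero or has $ab<0$. On the other hand, for every $p$,
$$\mathbb E[ab]=p^{-2}\,\mathbb E\big\|\mathbb E[\Phi_1uv^\top\Phi_1^\top\mid\Phi_0,\text{data}]\big\|_F^2\ge0 .$$
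This inequality passes to the limit because $ab$ is bounded. Hence $Q_\infty=0$.

***Step 4: blocks of type (b).*** In this step, constants are absolute. Put $\epsilon=\|D\|\le1/10$ and $q=\|Q\|_F$, and take $E=0$. The condition $\Xi_{12}=W$ reads
$$W=D^\top W+WD+D^\top QD+WQ^\top W .$$
The right side maps the convex compact set $\{\|W\|\le2\epsilon^2,\ \|W\|_F\le2\epsilon^2q\}$ into itself. Brouwer's theorem gives a solution $W$ in this set. For this solution $\mathcal J=\mathcal J_0(W)$, where
$$\mathcal J_0(W)=\langle W,Q\rangle+\big\langle D^\top QW^\top+W^\top QD+\tfrac12(WW^\top+W^\top W),P\big\rangle .$$

The same equation without its last term is solved by $W_0=\int_0^\infty e^{-s}e^{sD^\top}D^\top QDe^{sD}ds$. We have $\|W_0\|_F\le2\epsilon^2q$. Subtracting the two equations gives $\|W-W_0\|_F\le5\epsilon^4q^3$. As $\|P\|\le5/4$, it follows that $\mathcal J\le\mathcal J_0(W_0)+C\epsilon^4q^4$.

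By (4),
$$\tfrac12\langle Q,\mathcal TQ\rangle=\langle Q,(I+DP)W_0(I+PD^\top)\rangle .$$
Three of the four terms in this product make up the linear part of $\mathcal J_0(W_0)$. The fourth is $\langle D^\top QD,PW_0P\rangle$. Substitute
$$D^\top QD=(\tfrac12I-D)^\top W_0+W_0(\tfrac12I-D),$$
and use that $(\frac12I-D)P$ has symmetric part $I/2$. The fourth term becomes $\frac12\langle W_0W_0^\top+W_0^\top W_0,P\rangle$. Hence $\mathcal J_0(W_0)=\frac12\langle Q,\mathcal TQ\rangle\le\tau q^2/2$.

Finally,
$$\tau\ge\frac{\langle I,\mathcal TI\rangle}d=\frac2d\int_0^\infty\|R(s)\|_F^2\,ds\ge\frac{\epsilon^2}{Cd}.$$
So $\mathcal J/\tau\le q^2/2+Cd\epsilon^2q^4$. This is at most $\mathcal R(Q)$ when $\epsilon\le\epsilon_0/d$ and $\epsilon_0$ is small enough. Thus $Q_\infty=0$.

Summing (19) over the blocks proves the first assertion of Theorem 2. ∎

### A.5 Proof of Theorem 3

***Lower bound.*** This argument also covers $\lambda<1/2$ with $n^*=p/\log p$, which is the second assertion of Theorem 2. By (17) and Lemma 4,
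$$\mathrm{KL}(\mathbb P_\Phi\,\|\,\mathbb P_0)\le Cn\sum_{m<p}\frac{\omega_m}{m^2}\le C\frac{np}{n^*}=o(p).$$
Let $\Phi'$ be a posterior sample given the data, and put $Q=\Phi^\top\Phi'/p$. By data processing, the mutual information between $\Phi$ and $\Phi'$ is $o(p)$.

Fix $\varepsilon>0$. By (20) with $d=r$, the event $\|Q\|_F\ge\varepsilon$ would have probability at most $e^{-p\varepsilon^2/3}$ for large $p$ if $\Phi$ and $\Phi'$ were independent. Data processing for the indicator of this event gives
$$\mathbb P(\|Q\|_F\ge\varepsilon)\cdot p\varepsilon^2/3\le o(p)+\log2 .$$
Hence $Q\to0$ in probability, and (19) applies with nothing revealed.

***Upper bound.*** The leading singular vector satisfies
$$\|Z_\parallel\|\le\|Z^\top\hat V\|\le\|Z_\parallel\|\sqrt{\operatorname{ov}(\hat V)}+\|Z_\perp\|.$$
Since $Z_\parallel$ has $r$ rows, it suffices to show that $\|Z_\perp\|=o_P(\|Z_\parallel\|_F)$.

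*Case $\lambda=1/2$.* Lemma 6 gives $\|Z_\perp\|=O_P(1)$. Next, $p\|Z_\parallel\|_F^2$ is a sum of $n$ independent copies of
$$\Upsilon=\sum_{k\le L}\|X_{m_k}-X_{m_{k-1}}\|^2/|\mathcal I_k| .$$
If $h$ is a large enough constant, Lemma 4 gives $\|X_{m_k}\|_{L^2}\ge2\|X_{m_{k-1}}\|_{L^2}$. The same lemma then gives $\mathbb E\Upsilon\asymp\log^2p$ and $\mathbb E\Upsilon^2\le C\log^4p$. By Chebyshev's inequality, whp $\|Z_\parallel\|_F^2\asymp n\log^2p/p\to\infty$.

*Case $\lambda>1/2$.* Here $t\to\infty$ and $t\le\log p$, so $m=o(p)$ and $m\ge p/\log p$ for large $p$. Lemma 4 and Chebyshev's inequality give, whp,
$$\|Z_\parallel\|_F^2\asymp\frac{n\omega_m}{pm}=t\Big(\frac mp\Big)^{2\lambda-1}\asymp t^{3/2-\lambda}\to\infty .$$
By Lemma 5,
$$\|Z_\perp\|\le\|\mathsf M_m\|/\sqrt m+O_P\big(\sqrt{m/p}\,\big)\|Z_\parallel\|_F.$$
It remains to show that $\|\mathsf M_m\|=O_P(\sqrt m)$.

Since $q_l(i)\le C/p$ for $l\le m$, the entries of $\mathsf M_m$ are bounded and its columns have squared norm at most $Cm$. Each increment has conditional covariance at most $CI/p$. A first use of (F1) gives $\|\mathsf M_m\|\le\sqrt m\log p$ whp.

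To remove the logarithm, let $\mathsf M_{<c}$ be $\mathsf M_m$ with columns $c,\dots,n$ set to zero. The strictly upper triangular part of $\mathsf M_m^\top\mathsf M_m$ is the martingale
$$\sum_c\sum_{l\le m}\frac{p-m}{p-l}\,\mathsf M_{<c}^\top\big(e_{\pi^c_l}-q^c_{l-1}\big)e_c^\top .$$
Its increments have norm $O(\sqrt n)$. Its variation is at most $Cn\|\mathsf M_m\|^2$, which is at most $Cnm\log^2p$ whp. By (F1), its norm is $O_P(\sqrt{nm}\log^2p)$. This is $o_P(m)$, because $n\le p^{2-2\lambda}\log p$. The diagonal part has norm at most $Cm$, so $\|\mathsf M_m\|^2=O_P(m)$. ∎
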